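# The Complexity of On-Line Learning for Path Experts with the Edit-Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We nearly determine the time needed to compete on-line with the best path of an acyclic automaton when the loss is the edit-distance. For paths and targets of length at most $n$ and automata of polynomial size, we give an algorithm whose regret per round and per symbol vanishes as $n$ grows. It needs only $n^{o(1)}$ rounds and runs in time $\exp(n^{O(\log\log\log n/\log\log n)})$. It applies to every tropical or rational loss defined by a complete transducer. Assuming the subexponential hardness of Learning with Errors, we prove that time $\exp(n^{\Omega(1/\log\log n)})$ is necessary. This holds even for learners that may predict any string and only aim at an error rate of 99%, on i.i.d. data for which the best path has a vanishing error rate.

**Keywords:** on-line learning, path experts, edit-distance, weighted transducers, computational lower bounds

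## 1. Introduction

In prediction with expert advice, a learner is compared with the best fixed expert in hindsight. The regret of the Randomized Weighted Majority (RWM) algorithm (Littlestone and Warmuth, 1994) and that of the Follow-the-Perturbed-Leader (FPL) algorithm (Kalai and Vempala, 2005) depend only logarithmically on the number of experts. With exponentially many experts, the main obstacle is therefore computation.

This is the situation in sequence prediction, where the experts are the paths of an automaton, for example all the ways of splicing the outputs of several speech recognizers (Cortes et al., 2014). When the loss is additive along a path, efficient algorithms are known (Takimoto and Warmuth, 2003; Kalai and Vempala, 2005; Koolen et al., 2010). But a recognizer is judged by its error rate, the edit-distance per symbol, which is not additive.

Cortes, Kuznetsov, Mohri, and Warmuth (2015) introduced *rational* and *tropical* losses to model such criteria, and extended RWM and FPL to both by weighted determinization. They left the running time open for tropical losses, whose main example is the edit-distance. Cortes et al. (2019) later gave efficient algorithms for gains based on pattern counts. For the edit-distance, we know of no earlier bound better than exponential in the path length $n$. The NP-hardness of the median string problem (de la Higuera and Casacuberta, 2000) is an obstacle to regret $\mathrm{poly}(n)\sqrt T$ after $T$ rounds. It does not exclude an efficient learner whose error rate is within $0.1\%$ of that of the best path.

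We show that, under a standard lattice assumption, the time needed to approach the error rate of the best path is
$$\exp\Big(n^{(\log\log n)^{-1+o(1)}}\Big).$$

The upper bound is unconditional. It is achieved by a new algorithm, *Hierarchical Component Hedge* (HCH), whose regret on automata of polynomial size is $O(nT/\log^{1/13}n)+n^{1+o(1)}\sqrt T$ (Section 5). Like RWM, it selects a path before seeing the input. It allows empty labels, arbitrary edit costs, and stochastic edit-distances.

The lower bound holds for all learners (Section 6). It also shows that no polynomial-time learner comes within a factor $n^{c/\log\log n}$ of the loss of the best path, for some $c>0$. In particular, the tropical extensions of RWM and FPL cannot have both polynomial running time and polynomially convergent regret.

Our proofs are self-contained apart from textbook facts, but several of their ideas come from elsewhere.

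- HCH uses an estimator of the loss that reads few positions (Section 4). Sampling along a tree is due to Andoni et al. (2010), who obtain a polylogarithmic approximation of the edit-distance. That alignments are nearly straight at most scales was exploited by Mao and Rubinstein (2026). The plan of choosing among nearly straight alignments by an on-line rule, in fewer phases than the tree has levels, comes from our understanding of the approximation scheme of OpenAI (2026a). We implement it with the reweighting of Clarkson (1995) and multilevel Monte Carlo (Giles, 2008).
- These edit-distance algorithms compare two given strings, whereas a learner must optimize over all paths and many targets. We bridge this gap with a recursive form of correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). On-line learning over pseudo-distributions appears in Christiano (2014).
- The lower bound follows the cryptographic approach of Kearns and Valiant (1994). It combines the nested shifts used in the query lower bound of Andoni et al. (2010) with an identity from the sum-check protocol (Lund et al., 1992). See OpenAI (2026b) for other tree constructions of hard strings.

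Sections 2 and 3 first fix the scenario and the losses.

## 2. Learning scenario

Let $\Sigma$ be a fixed finite alphabet, $\epsilon$ the empty string, and $\mathcal A$ an acyclic automaton, possibly with parallel transitions. The experts are its accepting paths. At round $t\in[1,T]$, each transition receives a label in $\Sigma\cup\{\epsilon\}$, and the path $\xi$ predicts the concatenation $\xi(t)$ of its labels. The learner sees the labels, predicts $\widehat y_t\in\Sigma^*$, and then receives the target $y_t$. The sequence of labels and targets does not depend on the learner's coins. The regret is
$$R_T=\sum_{t=1}^T L(y_t,\widehat y_t)-L_{\min},\qquad L_{\min}=\min_\xi\sum_{t=1}^T L(y_t,\xi(t)).$$

We assume that paths have at most $n$ transitions, that $|y_t|\le n$, and that $n$ is sufficiently large. Let $m=\max(n,|\mathcal A|+1)$, where $|\mathcal A|$ is the number of states plus the number of transitions. We write $\log$ for the binary logarithm.

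For the algorithm, we add a sink state with a loop, and a transition to it from each final state. These transitions are always labeled $\epsilon$. For any $N>n$, each expert is then a sequence of exactly $N$ transitions, with at most $m$ possibilities at each *position*.

## 3. Weighted transducers and non-additive losses

### 3.1. Complete transducers

Let $\mathcal U$ be a weighted transducer. Over the tropical semiring, the *cost* of a transition or final state is its weight. The *tropical loss* $L(y,z)$ is the least total cost of an accepting path with input $y$ and output $z$. Over the probability semiring, a weight $x$ has cost $-\ln x$. The *rational loss* is $L(y,z)=-\ln\sum_\pi e^{-\mathrm{cost}(\pi)}$, where the sum runs over the same paths.

We call $\mathcal U$ *complete* if all states are final, all costs are finite, no transition is labeled $(\epsilon,\epsilon)$, and every ordered pair of states is joined by exactly one transition for each other label in $(\Sigma\cup\{\epsilon\})^2$. With one state, this gives the edit-distances with arbitrary costs and the stochastic edit-distances with positive weights (Ristad and Yianilos, 1998). We denote the unit-cost edit-distance by $\mathrm{ed}$.

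In Sections 3–5, $L$ is the tropical or rational loss of a fixed complete transducer, on which constants may depend.

### 3.2. Decomposition into blocks

We only use the following property of $L$, proved in Appendix A.

**Lemma 1** *For every $\ell\ge2$ there are $\lambda=\Theta(\log\ell)$ and a polynomial-time computable function $w(y,z)$, defined for $|z|\le\ell$, such that:*

1. *adding a symbol at either end of $y$ changes $w(y,z)$ by at most $1$;*
2. *$|w(y,z)-w(y,\epsilon)|\le\ell$;*
3. *if $z=z^1\cdots z^r$ with $|z^i|\le\ell$ for all $i$, then*
$$\Big|L(y,z)-\lambda\min_{y=y^1\cdots y^r}\sum_{i=1}^r w(y^i,z^i)\Big|\le O\big(r\log(|y|+2)\big)+\frac{|y|}{\ell}.$$

## 4. Estimating the loss from few positions

Fix a target $y$ and a sequence of labels $z\in(\Sigma\cup\{\epsilon\})^N$, which we identify with the string it spells. We estimate $L(y,z)$ from $y$ and $n^{o(1)}$ random positions of $z$.

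### 4.1. The tree

Let $b$ be the largest power of two not exceeding $(\log n)^{1/12}$, and let $G=b^2\lceil\log n\rceil$. Let $d$ be the largest integer with $Gb^d\le n$, so that $d=O(\log n/\log\log n)$. Let $\ell$ be the least multiple of $G$ with $N=\ell b^d>n$. Then $\ell\le bG$ and $N\le2n$, and Lemma 1 applies with $\lambda=O(\log\log n)$.

Arrange the $N$ positions in a complete $b$-ary tree of height $d$ whose leaves are blocks of $\ell$ consecutive positions. We identify a node $v$ with its set of positions and number its children $c=1,\dots,b$.

A *window* $\sigma=[i,j]$, with $0\le i\le j\le|y|$, stands for the factor $y_{i+1}\cdots y_j$. Write $|\sigma|=j-i$, $\|[i,j]-[i',j']\|=|i-i'|+|j-j'|$, and $\sigma_0=[0,|y|]$.

Let $W_v(\sigma)$ be the least sum of the costs $w$ over all ways of dividing $\sigma$, in order, among the leaves below $v$. Let $W^0_v(\sigma)$ be the same quantity with all labels replaced by $\epsilon$. It can be computed without reading $z$. By Lemma 1, both functions are $1$-Lipschitz in $\sigma$, and
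$$|W_v-W^0_v|\le|v|,\qquad |L(y,z)-\lambda W_{\rm root}(\sigma_0)|=O(n/b).\tag{1}$$

### 4.2. Restricted recursions

A node has too many ways of dividing a window among its children to compare them on a small sample. We therefore work in $S=\lceil b^5\sqrt d\rceil$ *phases*, each of which allows only a few.

Let $v$ be an internal node and $g_v=|v|/G$. A *split* at $v$ is a sequence $a=(a_0\le\dots\le a_b)$ of multiples of $g_v$ in $[0,|y|]$ with $a_b-a_0\le2b|v|$. It divides the window $\sigma(a)=[a_0,a_b]$ into the windows $\sigma_c(a)=[a_{c-1},a_c]$. Its *deviation* is $\max_c|a_c-a_0-c(a_b-a_0)/b|$.

For each such window and each integer $r\in[1,2bG]$, the splits of that window with deviation at most $rg_v$ form a *band*. A band is non-empty and has at most $2^B$ elements, where $B=b\log(2bG+1)=O(b^2)$.

In phase $s$, every band has a *list* of $S$ of its splits, chosen as described in Section 4.3. Define $V^s_v=W_v$ at the leaves. At an internal node, define
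$$Q^s_v(a)=\sum_cV^s_c(\sigma_c(a)),\qquad V^s_v(\sigma)=\min\Big\{W^0_v(\sigma)+|v|,\ \min_{a\text{ listed}}\big(2\|\sigma-\sigma(a)\|+Q^s_v(a)\big)\Big\}.\tag{2}$$

The function $V^s_v$ is $2$-Lipschitz. By induction on the height, the term of a split $a$ in (2) is at least $W_v(\sigma)+\|\sigma-\sigma(a)\|$, and
$$W_v\le V^s_v\le W^0_v+|v|\le W_v+2|v|.\tag{3}$$
The terms with $\|\sigma-\sigma(a)\|>2|v|$ can thus be dropped. At most $M=(4G+1)^2\cdot2bGS=(\log n)^{O(1)}$ terms remain.

Let $\Phi^s_{v,\sigma}$ be the map that takes a value for each remaining split, substitutes these values for $Q^s_v$ in (2), and raises the result to $W^0_v(\sigma)-|v|$ if it is smaller. This map is $1$-Lipschitz for the maximum norm, its values are within $|v|$ of $W^0_v(\sigma)$, and $V^s_v(\sigma)=\Phi^s_{v,\sigma}(Q^s_v)$.

### 4.3. Estimates and lists

Let $J$ be a power of two in $[4\log\log n,\,8\log\log n]$. Let $\kappa$ be the least integer with $2^\kappa\ge C\sqrt{\log M}$, for a large absolute constant $C$. We define estimates $\widehat V^{s,u}_v$ of $V^s_v$ with accuracy index $u\in[0,J]$.

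At every node, $\widehat V^{s,0}_v=W^0_v$. At a leaf, $\widehat V^{s,u}_v=W_v$ for $u\ge1$. Now let $v$ be internal and $u\ge1$. For each $j\in[1,\min(J,u+\kappa)]$, divide the children into
$$n_{u,j}=\min\big(b,\ J^24^{u+\kappa-j}\big)$$
equal groups and draw one child uniformly from each group. This gives a *sample* $C^s_{u,j}$. Set
$$\widehat Q^{s,u}_v(a)=\sum_cW^0_c(\sigma_c(a))+\sum_{j=1}^{\min(J,u+\kappa)}\frac b{n_{u,j}}\sum_{c\in C^s_{u,j}}\big(\widehat V^{s,j}_c-\widehat V^{s,j-1}_c\big)(\sigma_c(a)),\tag{4}$$
and $\widehat V^{s,u}_v(\sigma)=\Phi^s_{v,\sigma}(\widehat Q^{s,u}_v)$.

Each band keeps its own weights on its splits, initially equal to $1$. Its list in phase $s$ consists of $S$ independent draws proportional to these weights. After the phase, the splits are scored using all the children:
$$\widetilde Q^s_v(a)=\sum_c\widehat V^{s,J}_c(\sigma_c(a)).$$
The band then doubles the weight of each split whose score is strictly smaller than all the scores on its list. All draws use fresh coins.

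### 4.4. Guarantees

The estimator is
$$\widehat L=\frac\lambda S\sum_{s=1}^S\widehat V^{s,J}_{\rm root}(\sigma_0).$$
We evaluate it lazily. A *request* $(s,u)$, with $u\ge1$, asks a node for the whole table $\widehat V^{s,u}_v$. A leaf answers by reading its labels. An internal node sends the requests needed for (4) to the sampled children. To obtain its lists, it also sends the requests $(s',J)$, $s'<s$, to all its children.

Let $P_v$ be the set of positions read when $v$ receives all $SJ$ requests, and let $P=P_{\rm root}$. These sets depend only on the samples, and not on $y$ or $z$. The following is proved in Appendix B.

**Proposition 2** *There is $K=n^{O(\log\log\log n/\log\log n)}$, with $K\ge\ell$, such that:*

1. *for all $y$ and $z$, $|\mathbb E[\widehat L]-L(y,z)|=O(\lambda n/b)$, and always $|\widehat L-\lambda W^0_{\rm root}(\sigma_0)|\le\lambda N$;*
2. *for every node $v$, $P\cap v\subseteq P_v\subseteq v$ and $|P_v|\le K$;*
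3. *for every internal node $v$, the sets $P_c$ of its children and the event $P\cap v\neq\emptyset$ are mutually independent.*

## 5. Hierarchical Component Hedge (HCH) algorithm

### 5.1. Description

Let $\rho=\lceil d^2b^3K^3\ln m\rceil$ and $k=(d+2)\rho bK$. A *pseudo-distribution* $\mu$ assigns to each set $I$ of at most $k$ positions a distribution $\mu_I$ over the restrictions of path experts to $I$. We require $\mu_I$ to be the marginal of $\mu_{I'}$ whenever $I\subseteq I'$ (Sherali and Adams, 1990). These objects form a polytope $\mathcal M$, described by $m^{O(k)}$ variables and constraints. Each expert $\xi$ defines a point $\mu^\xi\in\mathcal M$.

A *context* $e$ assigns transitions to some positions. To *extend* $e$ to a set $I$ is to draw the transitions on $I$ from $\mu$ conditioned on $e$ and add them to $e$. The procedure ROUND of Figure 1 uses this operation to turn $\mu$ into a path. Each level adds at most $\rho bK$ positions to the context, so all its draws are well defined. The following is proved in Appendix C.

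**Proposition 3** *For every $\mu\in\mathcal M$, ROUND$(\mu,\mathrm{root},\emptyset)$ returns a path expert. If $\nu$ is its distribution, then $\mathbb E_P[\mathrm{TV}(\nu_P,\mu_P)]\le1/b$, where $\mathrm{TV}$ is the total variation distance.*

A *plan* $\omega$ is an outcome of the samples at the nodes that meet $P$. It determines $P=P(\omega)$. After round $t$, for each plan $\omega$ and each restriction $e$ of an expert to $P(\omega)$, HCH runs the estimator once. It uses the plan $\omega$, the target $y_t$, the labels of $e$, and fresh coins for the lists. It records
$$f_t(\omega,e)=\frac{\widehat L-\lambda W^0_{\rm root}(\sigma_0)}{\lambda N}\in[-1,1].$$
With $H$ denoting entropy in nats, define the linear loss and the regularizer
$$F_t(\mu)=\mathbb E_\omega\,\mathbb E_{e\sim\mu_{P(\omega)}}[f_t(\omega,e)],\qquad\Psi(\mu)=-\mathbb E_\omega\big[H(\mu_{P(\omega)})\big].$$

```
HCH(T)
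1  η ← sqrt(K ln m / T)
2  for t ← 1 to T do
3      μ_t ← argmin over μ in 𝓜 of η (F_1 + ... + F_{t-1})(μ) + Ψ(μ)
4      ξ_t ← ROUND(μ_t, root, ∅)
5      receive the labels, predict ξ_t(t), receive y_t
6      compute F_t

ROUND(μ, v, e)
1  if v is a leaf then extend e to v and return its transitions on v
2  extend e to the last position of each child of v
3  draw τ uniformly from {0, ..., ρ-1}
4  draw τ independent copies of the union of the sets P_c, c a child of v
5  extend e to the union of these copies
6  run ROUND(μ, c, e) independently for each child c, and concatenate
```

Figure 1: Pseudocode of HCH. Each recursive call receives its own copy of the context.

### 5.2. Regret guarantees

**Theorem 4** *Let $L$ be the tropical or rational loss of a complete transducer. For every sequence of labels and targets,*
$$\mathbb E[R_T(\mathit{HCH})]=O\Big(\frac{nT}{(\log n)^{1/13}}+n\sqrt{KT\log m}\,\log\log n\Big).$$

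**Proof** Both $F_t$ and $\Psi$ depend on $\mu$ only through the vector $(\mu_{P(\omega)})_\omega$. Equip such vectors with the norm $(\mathbb E_\omega\|\mu_{P(\omega)}\|_1^2)^{1/2}$. Then $F_t$ is $1$-Lipschitz, and $\Psi$ is $1$-strongly convex by Pinsker's inequality. The values of $\Psi$ lie in $[-K\ln m,0]$. The standard bound for Follow-the-Regularized-Leader (Shalev-Shwartz, 2012, Theorem 2.11) gives, for every expert $\xi$,
$$\sum_{t=1}^T\big(F_t(\mu_t)-F_t(\mu^\xi)\big)\le\frac{K\ln m}\eta+\eta T=2\sqrt{KT\ln m}.\tag{5}$$

Let $\overline F_t$ be the expectation of $F_t$ over the list coins of round $t$. These coins are independent of $\mu_t$, so (5) holds in expectation for $\overline F_t$. Let $\beta_t$ be the value of $\lambda W^0_{\rm root}(\sigma_0)$ at round $t$. By Proposition 2, for every $\xi$,
$$\big|L(y_t,\xi(t))-\beta_t-\lambda N\overline F_t(\mu^\xi)\big|=O(\lambda n/b).\tag{6}$$
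By Proposition 3, $\mathbb E[\overline F_t(\mu^{\xi_t})\mid\mu_t]\le\overline F_t(\mu_t)+2/b$. Apply (6) to $\xi_t$ and to the best expert, and sum over $t$. The expected regret is at most $O(\lambda nT/b)+2\lambda N\sqrt{KT\ln m}$. Finally, $\lambda/b=O((\log n)^{-1/13})$. ∎

### 5.3. Running-time complexity

A plan involves at most $dK$ nodes, each with $(\log n)^{O(1)}$ random bits. The plans and their probabilities can therefore be enumerated in time $\exp(K^{O(1)})$. Each plan has at most $m^K$ restrictions $e$. One run of the estimator takes polynomial time, since $2^B\le n$.

Line 3 of HCH is a convex program of size $m^{O(k)}\exp(K^{O(1)})$. It suffices to solve it within $1/T^2$, since by strong convexity this changes (5) by $O(1)$. As $k=K^{O(1)}\log m$, the time per round is
$$\exp\Big(n^{O(\log\log\log n/\log\log n)}\log^2m\Big)\,(\log 2T)^{O(1)}.\tag{7}$$

## 6. Lower bound

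The notation of Sections 4 and 5 is not used in Sections 6.1–6.3.

### 6.1. Statement

A Learning with Errors (LWE) sample with secret $\mathbf s\in\mathbb Z_q^k$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$. Here $\mathbf a\in\mathbb Z_q^k$ is uniform, and $e$ is a centered Gaussian of standard deviation $k$, rounded to the nearest integer.

**Assumption (subexponential LWE).** *There is $c_0\in(0,1)$ such that the following holds for all large $k$ and all $q\in[k^3,2^{k^{c_0}}]$. No circuit of size $2^{k^{c_0}}$ distinguishes, with advantage $1/k$, independent LWE samples with a common uniform secret from independent uniform pairs.*

This assumption is supported by quantum reductions from worst-case lattice problems, which are available for every modulus (Regev, 2009; Peikert et al., 2017).

Let $R=\lceil\log^2n\rceil$. The *chain automaton* has $n+1$ states, with $R^2$ parallel transitions from each state to the next. It describes an ensemble of $R^2$ predictors.

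**Theorem 5** *Assume subexponential LWE. For every $\gamma\in(0,1)$, there are an alphabet $\Sigma$ and $c>0$ with the following property. Let $n$ be large, let $2\le\alpha\le n^{c/\log\log n}$, and let*
$$T_0=\exp\big(n^{c/\log(\alpha\log n)}\big).$$
*For every $T\le T_0$ and every randomized learner for the chain automaton using time at most $T_0$ per round, there is a distribution over non-empty labels and targets of length $n$ such that, for i.i.d. rounds,*
$$\mathbb E\Big[\sum_{t=1}^T\mathrm{ed}(y_t,\widehat y_t)\Big]\ge(1-\gamma)nT\qquad\text{and}\qquad\mathbb E[L_{\min}]\le\frac{nT}\alpha.$$

The path will encode $\mathbf s$ and the labels will encode $\mathbf a$. Up to a few edits, the prediction of that path will depend only on $\langle\mathbf a,\mathbf s\rangle$.

### 6.2. Computing an inner product up to edits

Let $h=\lfloor c_1\log n/\log(\alpha\log n)\rfloor$ for a small absolute constant $c_1$, and set
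$$c=c_0c_1/6,\qquad k=2^h,\qquad J=\lceil\alpha R^3\rceil,\qquad I=\lceil4\alpha k\rceil.$$
Let $p_1,\dots,p_R$ be the first $R$ primes greater than $R$, and let $q$ be their product. For large $n$, these primes are at most $R^2$. The bound on $\alpha$ gives $h\ge(c_1/2c)\log\log n$. Hence
$$k^{c_0}\ge\log^3n,\qquad k^3\le q\le2^{k^{c_0}},\qquad\ln T_0\le k^{c_0/2}.\tag{8}$$

A *tag* is a sequence $w=(i,r_1,\dots,r_j)$ of elements of $[1,R]$, with $0\le j\le h$. Arguments of words with this tag are taken modulo $p_i$. We define words $Y_w(v)$ and $Z_w(\mathbf s,\mathbf a,\theta)$, where $v$ and $\theta$ are scalars and $\mathbf s$ and $\mathbf a$ have dimension $2^{h-j}$.

If $j=h$, these words are the single letters $(w,v)$ and $(w,\mathbf a\mathbf s+\theta)$. Otherwise, cut the vectors into halves $\mathbf s=(\mathbf s^0,\mathbf s^1)$ and $\mathbf a=(\mathbf a^0,\mathbf a^1)$. With products denoting concatenation, let
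$$Y_w(v)=\prod_{x=1}^J\prod_{x'=1}^J\prod_{r=1}^RY_{wr}(x'+rv+r^2x),$$
$$Z_w(\mathbf s,\mathbf a,\theta)=\prod_{x=1}^J\prod_{x'=1}^J\prod_{r=1}^RZ_{wr}\big(\mathbf s^0+r\mathbf s^1,\ r\mathbf a^0+\mathbf a^1,\ x'+r\theta+r^2x\big).$$
Finally, for $v\in\mathbb Z_q$ and $\mathbf s,\mathbf a\in\mathbb Z_q^k$, let
$$Y(v)=\prod_{x=1}^I\prod_{i=1}^RY_{(i)}(v+x),\qquad Z(\mathbf s,\mathbf a)=\prod_{x=1}^I\prod_{i=1}^RZ_{(i)}(\mathbf s,\mathbf a,x).$$
Both words have length $n_0=IR(J^2R)^h=(\alpha\log n)^{O(h)}$. We choose $c_1$ so that $n_0\le\sqrt n$.

**Lemma 6** *For all $\mathbf s,\mathbf a$ and every integer $e$,*
$$\mathrm{ed}\big(Z(\mathbf s,\mathbf a),\,Y(\langle\mathbf a,\mathbf s\rangle+e)\big)\le\Big(\frac{4hR^2}J+\frac{2|e|}I\Big)n_0.$$

**Proof** Let $v=\langle\mathbf a,\mathbf s\rangle+\theta$. We show by induction on $h-j$ that the distance from $Z_w(\mathbf s,\mathbf a,\theta)$ to $Y_w(v)$ is at most $4(h-j)R^2/J$ times their length. For $j=h$ they are equal.

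Otherwise, let $u'=\langle\mathbf a^1,\mathbf s^0\rangle$ and $u=\langle\mathbf a^0,\mathbf s^1\rangle$, represented in $[0,p_i)$. Then
$$\langle r\mathbf a^0+\mathbf a^1,\mathbf s^0+r\mathbf s^1\rangle+x'+r\theta+r^2x=(x'+u')+rv+r^2(x+u).$$
Use the induction hypothesis to replace each factor $Z_{wr}$ by the corresponding $Y_{wr}$. The result is the product defining $Y_w(v)$, with the range of $x$ shifted by $u$ and that of $x'$ by $u'$. A shifted range is corrected by deleting factors at one end and inserting factors at the other. Each of the two corrections costs at most $2R^2/J$ times the length, which completes the induction.

In the same way, $Y(v+e)$ is $Y(v)$ with the range of $x$ shifted by $e$. ∎

Write $\mathrm{lcs}$ for the length of a longest common subsequence.

**Lemma 7** *If $v,v'\in\mathbb Z_q$ are independent and uniform, then $\mathbb E[\mathrm{lcs}(Y(v),Y(v'))]=o(n_0)$.*

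**Proof** Consider two words, each made of $D$ consecutive rows of $R$ blocks of length $\ell$, where blocks in different columns use disjoint alphabets. Suppose that for any row of the first word and any row of the second, the two blocks have $\mathrm{lcs}\le\delta\ell$ in all but at most $\beta$ columns. We claim that the two words have
$$\mathrm{lcs}\le(\delta+2\beta/R)\,DR\ell.\tag{9}$$

List in order the distinct pairs of block indices joined by a common subsequence. Both indices are non-decreasing, and they are congruent modulo $R$. Their sum therefore grows by at least $2$ from one pair to the next, so there are at most $DR$ pairs. These pairs involve at most $2D$ pairs of rows. Thus at most $2D\beta$ of them contribute more than $\delta\ell$ matches, which proves (9).

Apply this to $Y_w(v)$ and $Y_w(v')$ with $v\not\equiv v'\pmod{p_i}$, the rows being indexed by $(x,x')$. For any two rows, the arguments of the blocks differ by a non-zero polynomial in $r$ of degree at most $2$. Since $p_i>R$, they agree in at most two columns. By induction, the lcs is at most $4h/R$ times the length.

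For the top level, let $\beta=\lceil\log n\rceil$. For a fixed difference $x-x'$, the probability that at least $\beta$ of the primes divide $v-v'+x-x'$ is at most $\binom R\beta R^{-\beta}\le1/\beta!$. There are fewer than $2I$ differences. With probability $1-o(1)$, (9) thus gives $\mathrm{lcs}\le(4h+2\beta)n_0/R=o(n_0)$. ∎

### 6.3. Proof of Theorem 5

*Reducing the alphabet.* Let $\delta=\gamma^2/24$, $|\Sigma|\ge8^{1/\delta}$ and $\ell=\lfloor n/n_0\rfloor$. Two random words of $\Sigma^\ell$ have $\mathrm{lcs}\ge\delta\ell$ with probability at most $4^\ell|\Sigma|^{-\delta\ell}\le2^{-\ell}$. There are at most $R^{h+3}\le n$ letters, so they can be given codewords in $\Sigma^\ell$ with pairwise lcs below $\delta\ell$. Encode $Y(v)$ and $Z(\mathbf s,\mathbf a)$ letter by letter, and pad them to length $n$ with fewer than $\sqrt n$ copies of a fixed symbol. Call the results $y(v)$ and $z(\mathbf s,\mathbf a)$.

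A common subsequence of $y(v)$ and $y(v')$ joins at most $2n_0$ pairs of codewords. Pairs of distinct letters contribute at most $2\delta n$ matches. Among the pairs of equal letters, take a maximal family in which no two pairs share a codeword position. This family is a common subsequence of $Y(v)$ and $Y(v')$. Every pair of equal letters shares a codeword position with it, so these pairs contribute at most $2\ell\cdot\mathrm{lcs}(Y(v),Y(v'))$ matches. The padding contributes $o(n)$. By Lemma 7,
$$\mathbb E[\mathrm{lcs}(y(v),y(v'))]\le3\delta n.\tag{10}$$

*The rounds.* A pair $(\mathbf a,v)$ defines a round with target $y(v)$, as follows. Each letter of $Z(\mathbf s,\mathbf a)$ has the form $(w,a_ws_w+\theta)$. Here $w$ and $\theta$ depend only on its position, $a_w$ only on $\mathbf a$ and $w$, and $s_w\in[0,R^2)$ only on $\mathbf s$ and $w$. Number the parallel transitions by $u\in[0,R^2)$. At the $\ell$ positions of that letter, the transitions numbered $u$ spell the codeword of $(w,a_wu+\theta)$. All remaining transitions carry the padding symbol.

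These labels depend only on $\mathbf a$. The path that always takes $u=s_w$ depends only on $\mathbf s$, and it predicts $z(\mathbf s,\mathbf a)$. On an LWE sample, $\mathbb E|e|\le k$. By Lemma 6, the expected loss of that path is at most $(4hR^2/J+2k/I)n\le n/\alpha$.

*Uniform targets are unpredictable.* Let $v$ be uniform and let $\widehat y$ be any string. We claim that
$$\mathbb E\big[\min\{\mathrm{ed}(y(v),\widehat y),n\}\big]\ge(1-\gamma/2)n.\tag{11}$$
This is clear if $|\widehat y|\ge2n$. Otherwise, let $A_v$ be the set of positions of $\widehat y$ used by a longest common subsequence with $y(v)$. The positions in $A_v\cap A_{v'}$ spell a common subsequence of $y(v)$ and $y(v')$. By the Cauchy–Schwarz inequality and (10),
$$(\mathbb E|A_v|)^2\le|\widehat y|\sum_i\Pr[i\in A_v]^2=|\widehat y|\,\mathbb E|A_v\cap A_{v'}|\le6\delta n^2=(\gamma n/2)^2.$$
Since $\mathrm{ed}(y(v),\widehat y)\ge n-|A_v|$, (11) follows.

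*The distinguisher.* Given $T$ pairs, run the learner on the corresponding rounds. Choose $t$ uniformly and accept with probability $\min\{\mathrm{ed}(y_t,\widehat y_t),n\}/n$. By (8), this is a randomized circuit of size $(nT_0)^{O(1)}\le2^{k^{c_0}}$.

On uniform pairs, $y_t$ is independent of $\widehat y_t$, so by (11) the circuit accepts with probability at least $1-\gamma/2$. On LWE samples, it must then accept with probability at least $1-\gamma/2-1/k\ge1-\gamma$. This remains true for some fixed secret $\mathbf s$, whose samples give the required distribution. ∎

### 6.4. Consequences

**Corollary 8** *Assume subexponential LWE and fix $\varepsilon\in(0,1)$. Over a suitable fixed alphabet, and for automata of size at most $n^2$, the following hold.*

1. *For the edit-distance, the least total running time with which a learner can guarantee $\mathbb E[R_T]\le\varepsilon nT$, for a horizon $T$ of its choice, is $\exp(n^{(\log\log n)^{-1+o(1)}})$.*
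2. *The same is true for a rational loss defined by a one-state transducer.*
3. *There is $c'>0$ such that no polynomial-time learner has expected cumulative edit-distance at most $n^{c'/\log\log n}L_{\min}+\mathrm{poly}(n)\,T^{1-\Omega(1)}$.*

**Proof** The upper bounds follow from Theorem 4 and (7), with $T=\lceil K\log^2n\rceil$. For the lower bounds, use Theorem 5 with $\gamma=(1-\varepsilon)/2$. Taking $\alpha=\log n$ proves the first statement.

For the second, give weight $1$ to matches and $e^{-10}$ to edits. There are at most $3^{|y|+|z|}$ alignments, and $|z|\le|y|+\mathrm{ed}(y,z)$. For $|y|=n$, this gives
$$8.9\,\mathrm{ed}(y,z)-2.2n\le L(y,z)\le10\,\mathrm{ed}(y,z).$$
The expected regret on the same distributions is thus at least $2nT$.

For the third, take $\alpha=n^{c/(4\log\log n)}$, so that $T_0\ge\exp(\log^2n)$. With $c'=c/5$ and $T$ a large enough polynomial in $n$, the stated guarantee would give expected loss $o(nT)$, contradicting Theorem 5. ∎

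## 7. Conclusion

Learning path experts with the edit-distance has intermediate complexity. The error rate of the best path can be approached in time $\exp(n^{o(1)})$, and under subexponential LWE our bound is optimal up to a factor $O(\log\log\log n)$ in the exponent of $n$.

The algorithm is asymptotic and not practical. Its regret per symbol vanishes as $n$ grows, but for a fixed $n$ our bound remains linear in $T$. It is open how the complexity changes when the excess error rate must be polynomially small in $n$.

## Appendix A. Proof of Lemma 1

An accepting path of a complete transducer is an arbitrary sequence of *steps*, each consisting of a label and a destination state. Inserting, removing or altering one step changes the cost by $O(1)$. To *erase* a symbol is to replace it by $\epsilon$ in the step that reads it, and to drop the step if its label becomes $(\epsilon,\epsilon)$.

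The *value* of a family of paths is its least cost in the tropical case and $-\ln\sum e^{-\mathrm{cost}}$ in the rational case. Suppose that one family maps into another, at most $M$-to-one, with costs increasing by at most $D$. In both cases, the value of the second family exceeds that of the first by at most $D+\ln M$. We use this three times, with $|z|\le\ell$ in the first two.

*Changing $y$.* Adding a step that reads a new first or last symbol of $y$ is injective. Erasing that symbol is $O(\ell)$-to-one, since it is read in one of the first or last $\ell+1$ steps. Thus $L(y,z)$ changes by $O(\log\ell)$.

*Removing $z$.* Appending $|z|$ steps shows that $L(y,z)\le L(y,\epsilon)+O(\ell)$. Conversely, erasing all of $z$ changes the cost by $O(\ell)$. The number of preimages is at most
$$O(1)^{|z|}\binom{|y|+|z|}{|z|}\le O(\ell)^{|z|}\,e^{(|y|+|z|)/\ell},$$
where we used $\binom ai\ell^{-i}\le(1+1/\ell)^a$. Hence $L(y,z)\ge L(y,\epsilon)-O(\ell\log\ell)-|y|/\ell$.

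*Cutting into blocks.* Cut a path after the step that completes $z^1\cdots z^i$, for each $i<r$, cutting at the start when this prefix is empty. This is an injective map into $r$-tuples of paths, and it changes the total cost by $O(r)$. For a fixed factorization of $y$, concatenation is an injective map in the other direction, with the same change in cost. There are at most $(|y|+1)^r$ factorizations. Therefore $L(y,z)$ is within $O(r\log(|y|+2))$ of $\min\sum_iL(y^i,z^i)$.

Take $\lambda$ to be a sufficiently large constant times $\log\ell$, and set
$$w(y,z)=\lambda^{-1}\max\{L(y,z),\,L(y,\epsilon)-\lambda\ell\}.$$
The first two properties follow from the first two comparisons. The second comparison also gives $0\le\lambda w(y,z)-L(y,z)\le|y|/\ell$. Summing over the blocks proves the third property. ∎

## Appendix B. Proof of Proposition 2

We first bound the sampling error, then the loss caused by the lists, and finally the number of positions read.

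**Lemma 9** *For every phase $s$ and node $v$,*
$$\mathbb E\Big[\max_\sigma\big|\widehat V^{s,J}_v(\sigma)-V^s_v(\sigma)\big|\Big]=O(|v|/\log^2n).$$

**Proof** We use the sub-Gaussian norm $\|X\|_\psi=\inf\{t>0:\mathbb E\,e^{X^2/t^2}\le2\}$ and two standard facts:

- for independent centered variables, $\|\sum_iX_i\|_\psi^2=O(\sum_i\|X_i\|_\psi^2)$ (Vershynin, 2018, Proposition 2.6.1);
- for any $M\ge2$ variables, $\|\max_i|X_i|\|_\psi=O(\sqrt{\log M})\max_i\|X_i\|_\psi$ (van der Vaart and Wellner, 1996, Lemma 2.2.2).

Condition on all list coins and on the samples of the phases before $s$. This fixes the lists of phase $s$ at every node. The samples of phase $s$ remain independent. We drop the superscript $s$.

Let $\widetilde V_v=W_v$ at a leaf, and $\widetilde V_v(\sigma)=\Phi_{v,\sigma}(\widetilde Q_v)$ otherwise. We show by induction on the height that
$$\|\widehat V^u_v(\sigma)-\widetilde V_v(\sigma)\|_\psi\le2^{1-u}|v|\qquad\text{for all }u\text{ and }\sigma.\tag{12}$$
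For $u=0$, this holds because the difference is at most $|v|$ in absolute value. At a leaf with $u\ge1$, the difference is zero.

Let $v$ be internal, let $u\ge1$, and fix a split $a$. The differences $\Delta^j_c=(\widehat V^j_c-\widehat V^{j-1}_c)(\sigma_c(a))$ are independent over $c$, and by induction $\|\Delta^j_c\|_\psi\le6\cdot2^{-j}|v|/b$. By telescoping,
$$\widetilde Q_v(a)=\sum_cW^0_c(\sigma_c(a))+\sum_{j=1}^J\sum_c\Delta^j_c.$$

Compare this with (4). The omitted indices $j>u+\kappa$ contribute norm $O(2^{-u-\kappa}|v|)$ in total. A retained index $j$ contributes no error if $n_{u,j}=b$. Otherwise its error is a sum of $n_{u,j}$ terms, one for each group of children. These terms are independent and centered, and each has norm $O(2^{-j}|v|/n_{u,j})$. Their sum has norm
$$O\big(2^{-j}|v|/\sqrt{n_{u,j}}\big)=O\big(2^{-u-\kappa}|v|/J\big).$$
Summing over $j$ gives $\|\widehat Q^u_v(a)-\widetilde Q_v(a)\|_\psi=O(2^{-u-\kappa}|v|)$, with an absolute constant. The map $\Phi_{v,\sigma}$ is $1$-Lipschitz and has at most $M$ arguments, so it multiplies this bound by $O(\sqrt{\log M})$. The choice of $\kappa$ now gives (12).

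Let $Z$ be the maximum of $|\widehat V^J_v(\sigma)-\widetilde V_v(\sigma)|/|v|$ over the $O(n^3)$ pairs $(v,\sigma)$. By (12), $\mathbb E[Z]=O(2^{-J}\sqrt{\log n})$. The Lipschitz property of $\Phi_{v,\sigma}$ also gives
$$\max_\sigma|\widehat V^J_v-V_v|\le Z|v|+\sum_c\max_\sigma|\widehat V^J_c-V_c|.$$
The left side is therefore at most $dZ|v|$. The lemma follows from $d\le\log n$ and $2^{-J}\le\log^{-4}n$. ∎

**Lemma 10** *Let $\overline V_v=\frac1S\sum_s\mathbb E[V^s_v]$. Then $0\le\overline V_{\rm root}(\sigma_0)-W_{\rm root}(\sigma_0)=O(N/b)$.*

**Proof** The lower bound is (3).

*One band.* Fix a band of parameter $r$ at a node $v$, and a split $a^*$ in it. Condition on all the randomness strictly below $v$. This fixes $\widetilde Q^1_v,\dots,\widetilde Q^S_v$.

In each phase, the expected fraction of the weight that is doubled equals the probability that one more draw is strictly better than all $S$ draws on the list. By symmetry, this is at most $1/(S+1)$. The expected final total weight is thus at most $e\,2^B$. By Jensen's inequality, the weight of $a^*$ is doubled at most $B+2$ times in expectation.

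In a phase where it is not doubled, some listed split $a$ has $\widetilde Q^s_v(a)\le\widetilde Q^s_v(a^*)$. Then $Q^s_v(a)\le Q^s_v(a^*)+2\max|\widetilde Q^s_v-Q^s_v|$. In any phase, every split $a$ of the band has $Q^s_v(a)\le Q^s_v(a^*)+8brg_v$. Indeed, the cut points of $a$ and $a^*$ differ by at most $2rg_v$, and each $V^s_c$ is $2$-Lipschitz. Together with Lemma 9, this gives
$$\frac1S\sum_s\mathbb E\Big[\min_{a\text{ on the list}}Q^s_v(a)\Big]\le\sum_c\overline V_c(\sigma_c(a^*))+\frac{8brg_v(B+2)}S+O\Big(\frac{|v|}{\log^2n}\Big).\tag{13}$$

*One node.* Fix an optimal division of $y$ among the leaves. It gives windows $\sigma^*_v$ with $W_v(\sigma^*_v)=\sum_cW_c(\sigma^*_c)$. Call $X_v=|\sigma^*_v|/|v|$ the *slope* of $v$. A node is *steep* if $X_v>b$. An internal node is *active* if neither it nor any of its ancestors is steep. For an active node, let
$$D_v=\sum_c\Big||\sigma^*_c|-\frac{|\sigma^*_v|}b\Big|=\frac{|v|}b\sum_c|X_c-X_v|.$$

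Round the endpoints of the windows $\sigma^*_c$ down to multiples of $g_v$. This moves each window by at most $2g_v$ and gives a split $a^*$ of deviation at most $D_v+g_v$. It lies in a band with $rg_v\le D_v+2g_v$. By (2), (13) and $B+2\le S$,
$$\overline V_v(\sigma^*_v)\le\sum_c\overline V_c(\sigma^*_c)+O\Big(\frac{b|v|}G+\frac{|v|}{\log^2n}+\frac{b^3D_v}S\Big).\tag{14}$$

*The whole tree.* Along a uniformly random branch, the slopes form a non-negative martingale with initial value at most $1$. Stop it at the first steep node. It is then bounded by $b^2$, so its final second moment is at most $b^2$. Its $d$ increments are orthogonal. By the Cauchy–Schwarz inequality, their expected absolute values sum to at most $b\sqrt d$. Equivalently,
$$\sum_{v\text{ active}}D_v\le Nb\sqrt d.$$

Now sum (14) over the active nodes, whose sizes total at most $dN$. The error terms total
$$O\Big(\frac{bdN}G+\frac{dN}{\log^2n}+\frac{b^4\sqrt d\,N}S\Big)=O(N/b).$$
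The sum telescopes down to leaves, where $\overline V_v=W_v$, and to highest steep nodes, where $\overline V_v\le W_v+2|v|$ by (3). The latter have disjoint windows, so their sizes total at most $|y|/b\le N/b$. ∎

**Proof of Proposition 2** The first statement follows from (1), Lemmas 9 and 10, and the range of $\Phi$.

For the second, let $q_h(s,u)$ be the largest number of leaves reached from a request $(s,u)$ at height $h$, with $q_h(s,0)=0$. Then $q_0(s,u)\le1$ and
$$q_h(s,u)\le\sum_{j=1}^{\min(J,u+\kappa)}n_{u,j}\big(q_{h-1}(s,j)+q_{h-1}(s,j-1)\big)+b\sum_{s'<s}q_{h-1}(s',J).$$
Set $\Gamma=2J^34^\kappa+1$ and $\Lambda=2b4^J$. We claim that $q_h(s,u)\le\Gamma^h4^u\Lambda^s$. By induction, the first sum is at most $(\Gamma-1)\Gamma^{h-1}4^u\Lambda^s$ and the second is at most $\Gamma^{h-1}\Lambda^s$, which proves the claim.

We may therefore take $K=\ell SJ4^J\Gamma^d\Lambda^S$. Here $\Gamma=O((\log\log n)^4)$, $\Lambda=(\log n)^{O(1)}$ and $S=O((\log n)^{11/12})$. Thus
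$$\log K=O(d\log\Gamma+S\log\log n)=O\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big).$$
The inclusions hold because $P_v$ accounts for every request that $v$ can receive.

For the third statement, $P_c$ depends only on the samples in the subtree of $c$. Every request at an internal node generates at least one request to a child. Hence $P\cap v\ne\emptyset$ exactly when $v$ receives a request, and this depends only on the samples at the proper ancestors of $v$. ∎

## Appendix C. Proof of Proposition 3

*The output is a path.* The transitions returned by a leaf, together with its context, are the restriction of a path expert. Consider consecutive positions $i$ and $i+1$ in different leaves. Position $i$ is fixed no later than line 2 at their lowest common ancestor, so it belongs to the contexts of both leaves. The two transitions are therefore consecutive in the automaton.

*One node.* Let $v$ be internal. Fix the context after line 2, and compute all entropies from $\mu$ conditioned on it. Write $X_I$ for the transitions on a set $I$. Let $C_1,C_2,\dots$ be independent copies of $\bigcup_cP_c$, independent of $P_1,\dots,P_b$, and let $C_{\le\tau}$ be the union of the first $\tau$ of them. Define
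$$H_c(\tau)=\mathbb E\big[H(X_{P_c}\mid X_{C_{\le\tau}})\big]\in[0,K\ln m],$$
where the expectation is over the sets. Each entropy inequality below involves at most $k$ positions, context included, so it concerns a true distribution.

The set $P_{<c}=P_1\cup\dots\cup P_{c-1}$ is independent of $P_c$. It can thus be coupled to lie inside a copy $C_{\tau+1}$ that is independent of $P_c$ and $C_{\le\tau}$. Since conditioning reduces entropy, the mutual information satisfies
$$\mathbb E\big[I(X_{P_c};X_{P_{<c}}\mid X_{C_{\le\tau}})\big]\le H_c(\tau)-H_c(\tau+1).$$
The right side telescopes, and its average over $\tau$ is at most $K\ln m/\rho$.

Let $\mu^v$ denote $\mu$ conditioned on the context after line 5. The sum over $c$ of these mutual informations is the expected relative entropy between $\mu^v_{\bigcup_cP_c}$ and the product of its marginals $\mu^v_{P_c}$. By Pinsker's and Jensen's inequalities,
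$$\mathbb E\Big[\mathrm{TV}\Big(\mu^v_{\bigcup_cP_c},\ \bigotimes_c\mu^v_{P_c}\Big)\Big]\le\sqrt{\frac{bK\ln m}\rho}\le\frac1{dbK}.\tag{15}$$

*The whole tree.* First fix $P$. For a call of ROUND at $v$, define its *error* as the total variation distance on $P\cap v$ between its output and $\mu$ conditioned on its incoming context. The error is zero at a leaf.

At an internal node, this conditioned distribution is the average of $\mu^v$ over lines 2–5, and the recursive calls are independent. Total variation is convex, and it is subadditive for product distributions. The error at $v$ is therefore at most the expected sum of the errors of its children, plus the expectation of
$$\delta_v=\mathrm{TV}\Big(\mu^v_{P\cap v},\ \bigotimes_c\mu^v_{P\cap c}\Big).$$
It follows that $\mathrm{TV}(\nu_P,\mu_P)\le\sum_v\mathbb E[\delta_v]$.

Now draw $P$ independently of ROUND. We have $\delta_v=0$ unless $P$ meets $v$. Since $P\cap c\subseteq P_c$, the quantity $\delta_v$ is at most the distance in (15). By Proposition 2, that distance is independent of the event that $P$ meets $v$. Hence
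$$\mathbb E[\delta_v]\le\frac{\Pr[P\cap v\neq\emptyset]}{dbK}.$$
At most $dK$ internal nodes meet $P$, so the sum over $v$ is at most $1/b$. ∎
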